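# Bayesian Estimation of a Center of Symmetry: Nonsmooth Priors, Exact Recovery and Hilbert Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations $X_i=\theta+\epsilon_i$ have i.i.d. errors from a symmetric distribution $F$, and $F$ and $\theta$ are given independent priors. The marginal posterior of $\theta$ is found for an arbitrary prior on $\theta$ and any prior on $F$ under which the distinct values among the $|\epsilon_i|$ have joint densities. This covers every symmetrized neutral to the right prior with absolutely continuous mean, and it removes the smoothness assumptions and the exceptional cases from a theorem of Doss.

Suppose further that these densities are bounded, continuous and positive, and that $\theta$ has a continuous positive density. We then find, at every sample, the limit of the posterior given rounded data, and we study this version under discrete errors. Let $A$ be a countably infinite symmetric set. The posterior is almost surely eventually a point mass at the true center, for every symmetric error law on $A$ with infinitely many atoms, if and only if $A$ does not contain Hilbert cubes of all dimensions. The same posterior is inconsistent at every symmetric unimodal error law with support $\mathbb Z$.

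*Key words and phrases.* Neutral to the right priors, species sampling priors, estimation of location, consistency, Hilbert cubes.

## 1. Introduction.

Suppose that we observe $X_i=\theta+\epsilon_i$, $i=1,\dots,n$, the errors being a sample from an unknown distribution $F$ symmetric about $0$. A Bayesian who wants to estimate $\theta$ needs its marginal posterior distribution. Many of the usual priors make $F$ discrete. The model is then undominated, and Bayes' formula does not apply.

For symmetrized Dirichlet priors the posterior was studied by Dalal (1979) and by Diaconis and Freedman (1986a,b). The latter showed that it can be inconsistent at continuous error distributions. They also showed that a log-concave base density prevents this, subject to an integrability condition.

The most general formula known to us is that of Doss (1983), who symmetrized the neutral to the right priors of Doksum (1974). His posterior has a density together with atoms at the midpoints $(X_i+X_j)/2$, unless some midpoint is shared by several pairs. In that case it lives on the midpoints of highest multiplicity. His theorem requires a continuously differentiable Laplace exponent and a continuous prior density for $\theta$, and it sets aside certain "pathological cases". He remarked, without proof, that an absolutely continuous exponent would do.

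Theorem 1 below dispenses with neutrality, with smoothness and with every condition on the prior of $\theta$, and it has no exceptional cases. It assumes only that the distinct values among the $|\epsilon_i|$ have joint densities. For neutral to the right priors this holds whenever $EF$ is absolutely continuous, a condition that cannot be dropped. Splitting the law of a sample according to its ties is an idea going back to Antoniak (1974). For neutral to the right priors without drift, the resulting densities are in James (2006, Lemma 5.2).

A conditional distribution is determined only almost everywhere, and data from a fixed discrete law may lie in the null set. Under boundedness, continuity and positivity assumptions, Theorem 2 therefore identifies at *every* sample the limit of the posterior given rounded data.

Our main result concerns this version. Doss showed that the symmetrized Dirichlet posterior eventually becomes a point mass at the true center when the error law is drawn from such a prior, and also for a class of finitely supported laws. He asked for necessary and sufficient conditions on a discrete symmetric law for this to happen. Theorem 3 determines exactly which sets of atoms guarantee it for all infinitely supported laws: they are the sets in which Hilbert cubes have bounded dimension. On every other set a generic law fails.

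For an individual law we give a necessary and sufficient series test, though its terms are not in closed form. We also prove inconsistency at all symmetric unimodal laws with support $\mathbb Z$. Thus the symmetrized Dirichlet prior with a normal base measure fails at normal errors rounded to the nearest integer.

Section 2 describes the priors. Section 3 states the results and discusses the behavior of the posterior. The theorems and the corollary are proved in Section 4.

## 2. Preliminaries.

Let $\mu$ be a prior on the distributions symmetric about $0$, and let $\nu$ be a probability on $\mathbb R$. Under $P$, the pair $(F,\theta)$ has law $\mu\times\nu$, and given this pair the $\epsilon_i$ are i.i.d. from $F$. Put $\alpha_0=EF$ and $T_i=|\epsilon_i|$, and let $G$ be the distribution of $T_1$ given $F$.

Let $W_k=\{t:0\le t_1<\dots<t_k\}$, and let $\mathbf e=(e_1,\dots,e_k)$ be positive integers with sum $n$. Choose an ordered partition $B_1,\dots,B_k$ of $\{1,\dots,n\}$ with $|B_j|=e_j$. For Borel $C\subset W_k$ define
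$$M_{\mathbf e}(C)=P\{\text{there is } t\in C \text{ with } T_i=t_j \text{ for all } j \text{ and all } i\in B_j\}.\tag{2.1}$$
By exchangeability the choice of partition is immaterial. When $M_{\mathbf e}$ has a Lebesgue density, we fix a finite Borel version and call it $h_{\mathbf e}$.

**Example 2.1. Species sampling priors.** Let $G=\sum_jP_j\delta_{Z_j}$, where the $Z_j$ are i.i.d. with density $2\alpha_0'$ on $(0,\infty)$ and independent of the weights. Then
$$h_{\mathbf e}(t)=p(\mathbf e)\prod_{j=1}^k2\alpha_0'(t_j),$$
where $p$ is the exchangeable partition probability function (Pitman, 1996). The Dirichlet and Pitman–Yor priors are of this kind.

**Example 2.2. Neutral to the right priors.** Here, for all $s_1<\dots<s_k$, the variables $1-G(s_j)$ are jointly distributed as the partial products of independent $[0,1]$-valued factors. We write
$$\psi_t(\lambda)=-\log E(1-G(t))^\lambda,\qquad \psi_t(0)=0,\qquad \tau=\sup\{t:EG(t)<1\},$$
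and $\dot\psi_t$ for the derivative in $t$. For $s<t<\tau$, the factor belonging to $(s,t]$ has $\lambda$th moment $\exp\{\psi_s(\lambda)-\psi_t(\lambda)\}$.

One notion from combinatorics will be needed. A *Hilbert cube of dimension $d$* is a set
$$\Big\{a_0+\sum_{i=1}^d\omega_ia_i:\ \omega\in\{0,1\}^d\Big\},$$
where the generators $a_1,\dots,a_d$ are nonzero but need not be distinct. It is *proper* if it has $2^d$ elements.

## 3. The Posterior Distribution of $\theta$.

**Notation.** Let $x=(x_1,\dots,x_n)$.

N1. $m$ is the number of distinct values among the $x_i$.

N2. $r_x(c)$ is the number of two-element subsets of the set $\{x_1,\dots,x_n\}$ with average $c$. If $r_x(c)\ge1$, then $c$ is a *midpoint* of *multiplicity* $r_x(c)$. Put $s=\max_c r_x(c)$.

N3. $L_x(\theta)=h_{\mathbf e}(t)$, where $t$ lists the distinct values of $|x_1-\theta|,\dots,|x_n-\theta|$ in increasing order and $\mathbf e$ lists their frequencies.

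N4. $g$ is a density of the absolutely continuous part of $\nu$, and $\Theta_0$ is a Lebesgue null Borel set carrying the singular part. If there is no singular part, $\Theta_0=\emptyset$. A midpoint $c$ is *marked* if $r_x(c)\ge2$ or $c\in\Theta_0$.

**Assumptions.**

A1. Every $M_{\mathbf e}$ has a Lebesgue density.

A2. A1 holds with every $h_{\mathbf e}$ bounded, continuous and strictly positive on $W_k$, and $\nu$ has a continuous, strictly positive density $g$.

**THEOREM 1.** *Assume A1, let $\nu$ be arbitrary, and put*
$$\rho_x(d\theta)=L_x(\theta)\,\nu(d\theta)+\frac12\sum_{c:\,r_x(c)\ge1}L_x(c)g(c)\,\delta_c(d\theta).\tag{3.1}$$
*For $[P]$ almost every $x$, one of the following holds.*

(i) *No midpoint is marked, $0<\rho_x(\mathbb R)<\infty$, and the posterior of $\theta$ is $\rho_x/\rho_x(\mathbb R)$.*

(ii) *Exactly one midpoint is marked, and the posterior of $\theta$ is the point mass there.*

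**COROLLARY.** *Let $G$ be neutral to the right. If $\alpha_0$ is absolutely continuous, then A1 holds, and Theorem 1 applies with*
$$h_{\mathbf e}(t)=\prod_{j=1}^k\Big[\exp\{\psi_{t_j}(R_j)-\psi_{t_j}(R_{j-1})\}\sum_{i=0}^{e_j}(-1)^{i+1}\binom{e_j}{i}\dot\psi_{t_j}(R_j+i)\Big].\tag{3.2}$$
*Here $R_j=e_{j+1}+\dots+e_k$, and $h_{\mathbf e}(t)=0$ if $t_k\ge\tau$ or one of the derivatives fails to exist.*

*If $\nu$ is absolutely continuous and $\alpha_0$ is not, then already for $n=1$ the posterior does not have the form described in Theorem 1, for any choice of $L_x$.*

Under Doss's assumptions, (3.1) and (3.2) give his formula for $s=1$. His formula for $s>1$ reduces almost surely to a single point mass.

Now let $\nu_x^\eta$ be the conditional law of $\theta$ given that $|X_i-x_i|<\eta/2$ for all $i$. Doss used these measures to obtain his formula almost everywhere. The next result gives their limit everywhere.

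**THEOREM 2.** *Assume A2. For every $x\in\mathbb R^n$, as $\eta\to0$, $\nu_x^\eta$ converges weakly to the probability $\nu_x$ proportional to*
$$1_{\{s\le1\}}L_x(\theta)\,\nu(d\theta)+\sum_{c:\,r_x(c)=s\ge1}w(c)L_x(c)g(c)\,\delta_c(d\theta),\tag{3.3}$$
*where, with $b(c)=\#\{i:x_i=c\}$,*
$$w(c)=\frac1{s+1}+\frac{(2^{b(c)-1}-1)^+}{s+2}.\tag{3.4}$$
*The family $\nu_x$ is a regular conditional distribution of $\theta$ given $X$.*

**Remark 3.1.** The conditions on $h_{\mathbf e}$ in A2 hold in Example 2.1 when $p>0$ and $\alpha_0'$ is bounded, continuous and positive. This includes the symmetrized Dirichlet priors with normal, double exponential or Cauchy base measure.

The second term of (3.4) has no counterpart in Doss's formula. It matters only on a $P$-null set, so there is no conflict with his theorem, but lattice data do fall in that set.

### The behavior of the posterior under discrete errors.

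Assume A2 for the rest of this section. Let $X_i=\theta_0+\epsilon_i$, with errors i.i.d. from a fixed discrete symmetric law $H$, and put $p_a=H\{a\}$. Write $\nu_n$ and $r_n$ for $\nu_x$ and $r_x$ at $x=(X_1,\dots,X_n)$. We say that *exact recovery holds at $H$* if, almost surely, $\nu_n=\delta_{\theta_0}$ for all large $n$.

Only the following consequence of (3.3) will be used. Doss's version shares it, so the results apply to his version as well.

> (3.5) If $s\le1$, the posterior is not a point mass. If $s\ge2$, its support is exactly the set of midpoints of multiplicity $s$.

For a countable set $A=-A$, let $\mathcal H(A)$ be the set of symmetric probabilities concentrated on $A$. It is a complete metric space under total variation.

**THEOREM 3.** *Assume A2, and let $A=-A$ be countably infinite. Exact recovery holds at every $H\in\mathcal H(A)$ with infinitely many atoms if and only if $A$ does not contain Hilbert cubes of all dimensions. More precisely:*

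(a) *Suppose that $A$ contains no Hilbert cube of dimension $\ell$. There are $C,\gamma>0$, depending only on $\ell$, such that for every such $H$ and every $n$,*
$$P_H\{\nu_{n'}\ne\delta_{\theta_0}\text{ for some }n'\ge n\}\le C\exp\Big\{-\gamma\sum_a\min(1,np_a)^2\Big\}.\tag{3.6}$$

(b) *Suppose that $A$ contains Hilbert cubes of all dimensions. Then every $H$ in a dense $G_\delta$ subset of $\mathcal H(A)$ charges all points of $A$ and admits nonrandom $n_j\to\infty$ with the following property. Almost surely, every finite subset of $\mathbb R$ has $\nu_{n_j}$-measure zero for all large $j$. If $A\subset\mathbb Z$, the same is true of every bounded set.*

**Remark 3.2.** Doss's argument for a Dirichlet sample path rests on the fact that no nonzero point is the midpoint of two pairs of atoms. Such a set contains no proper cube of dimension $3$, so (a) applies by Lemma 2 below. His rate is better in that special case.

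Part (a) also allows false midpoints of infinite multiplicity. Take $A=\{v_i-v_j:i\ne j\}$, with $v_1,v_2,\dots$ linearly independent over $\mathbb Q$. Infinitely many pairs have midpoint $(v_1-v_2)/2$. If the $v_i$ are declared orthonormal, $A$ lies on a sphere of radius $\sqrt2$. The generators of a cube in $A$ are then orthogonal nonzero integer vectors, and so its dimension is at most $8$.

**Remark 3.3.** By the cube lemma of Szemerédi (1969), part (b) applies to every symmetric set of integers of positive upper density.

For $A=\{\pm k^2:k\ge0\}$, exact recovery at all infinitely supported laws is equivalent to boundedness of the dimension of Hilbert cubes in the squares. Indeed, a cube of dimension $2d$ may be written with positive generators, and it then has a subcube of dimension $d$ on one side of $0$. Whether this dimension is bounded is a question of Brown, Erdős and Freedman (1990), open as far as we know; see Bremner, Elsholtz and Ulas (2026).

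We turn to individual laws. By (3.5) we may take $\theta_0=0$ in all proofs. As is customary in occupancy problems (Karlin, 1967), let the observations arrive at the jumps of an independent Poisson process $\Pi(t)$ of rate one. Let $S(t)$ be the set of values seen by time $t$, and $r(t,c)$ the multiplicity of $c$ as a midpoint of $S(t)$. The processes $I_a(t)=1\{a\in S(t)\}$ are independent, and
$$EI_a(t)=q_a(t)=1-e^{-tp_a}.$$
Say that there is a *failure at time $t$* if the posterior at that time is not $\delta_0$. By (3.5), this depends only on $S(t)$.

**PROPOSITION.** *Assume A2, and let $H$ be discrete and symmetric.*

(a) *Exact recovery holds at $H$ if and only if*
$$\sum_jP_H\{\nu_n\ne\delta_{\theta_0}\text{ for some } n\in[2^j,2^{j+1})\}<\infty.$$
*Otherwise, almost surely, $\nu_n\neq\delta_{\theta_0}$ infinitely often.*

(b) *If $H$ is concentrated on $\mathbb Z$ and $p_0\ge p_1\ge p_2\ge\dots>0$, then almost surely $\nu_n(\theta_0-\frac12,\theta_0+\frac12)=0$ for infinitely many $n$.*

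**Proof.** (a) Sufficiency is the Borel–Cantelli lemma. Suppose that the series diverges, and let $E_j$ be the event of a failure during $[2^j,2^{j+1}]$. The $j$th event of the series implies $E_{j-1}\cup E_j\cup E_{j+1}$, unless $\Pi(2^{j-1})>2^j$ or $\Pi(2^{j+2})<2^{j+1}$. These exceptions have summable probabilities, so $\sum P(E_j)=\infty$.

For $t\le t'$, the correlation of $I_a(t)$ and $I_a(t')$ is
$$\{(e^{tp_a}-1)/(e^{t'p_a}-1)\}^{1/2}\le(t/t')^{1/2}.$$
Expand functions of $S(t)$ and of $S(t')$ in finite products of standardized indicators. Products over different sets of atoms are orthogonal, so the same bound holds for the correlation of any two square integrable functions. (This is the tensorization of maximal correlation; see Witsenhausen, 1975.) Since $S$ is a Markov process,
$$|\operatorname{Cov}(1_{E_i},1_{E_j})|\le2^{-(j-i-1)/2}\{P(E_i)P(E_j)\}^{1/2},\qquad i<j.$$
Thus the variance of $\sum_{j\le J}1_{E_j}$ is at most a constant times its mean. By Chebyshev's inequality, infinitely many $E_j$ occur almost surely.

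(b) Put
$$D=r(t,\tfrac12)-r(t,0)=\sum_{k\ge1}I_k(I_{1-k}-I_{-k}),$$
and take $t=(\log2)/p_K$, so that $q_K=\frac12$. As $K\to\infty$ we have $t\to\infty$ and $q_0\to1$. Hence for large $K$,
$$ED=\sum_{k\ge1}q_k(q_{k-1}-q_k)\ge\tfrac12(q_0-q_K)\ge\tfrac15.$$
With $\xi_a=I_a-q_a$,
$$D-ED=\sum_ab_a\xi_a+\sum_{k\ge1}\xi_k\xi_{1-k}-\sum_{k\ge1}\xi_k\xi_{-k},\qquad |b_a|\le1.$$
The three sums are orthogonal, and each has independent centered terms bounded by $1$. Each therefore has fourth moment at most $3(\operatorname{Var}D)^2+\operatorname{Var}D$. Since $ED^2\ge1/25$, we get $ED^4\le C_0(ED^2)^2$ for an absolute constant $C_0$.

Hölder's inequality now gives $(E|D|)^2\ge ED^2/C_0$. Also $ED^+\ge E|D|/2$, because $ED\geq0$. Hence
$$P\{D>0\}\ge\frac{(ED^+)^2}{ED^2}\ge\frac1{4C_0}.$$
It follows that $r_n(\frac12)>r_n(0)$ infinitely often with positive probability, and so with probability one by the Hewitt–Savage law. Eventually $r_n(0)\ge2$, and $0$ is the only possible midpoint in $(-\frac12,\frac12)$. Now apply (3.5). $\square$

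**Remark 3.4.** Finite supports are easily settled. Suppose that $H$ has exactly $k$ positive atoms, so that eventually $r_n(0)=k$. If some $c>0$ has multiplicity at least $k$, the smallest atom is not used in its pairs. There must then be $2k+1$ atoms $a_0<\dots<a_{2k}$, with
$$2c=a_i+a_{2k+1-i}=a_i-a_{i-1},\qquad 1\le i\le 2k.$$
Conversely, such a progression produces a tie with $0$. Thus exact recovery holds if and only if $k\ge2$ and the atoms do not form an arithmetic progression of odd length. Doss considered the case with no atom at $0$.

## 4. Proofs of the Theorems and Corollary.

**Proof of Theorem 1.** We split the joint law of $(\theta,X)$ according to the ties and reflections among the errors. Some pieces give the distinct observations a density. The others live on a Lebesgue null set, where $\theta$ can be read from the data.

By A1, $P\{\epsilon_1=0\}=0$. By symmetry, the signs of the $\epsilon_i$ are then independent and fair, and independent of the $T_i$.

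Fix a partition of $\{1,\dots,n\}$ into $m$ classes, and work on the event that it is the pattern of equalities among the $X_i$. This event depends only on $X$, so it suffices to treat each such event separately. Identify $x$ with the vector $z\in\mathbb R^m$ of its values on the classes, and put $y_l=z_l-\theta$.

Let $\mathcal M$ be the set of pairs $\{l,l'\}$ with $y_l=-y_{l'}$. These pairs are disjoint. Fix a value of $\mathcal M$ with $j$ pairs, and obtain $u\in\mathbb R^{m-j}$ from $y$ by deleting the second member of each pair. Specifying $u$ amounts to specifying the ordered partition in (2.1), a point of $W_{m-j}$, and one sign vector for the $n$ errors. On this event, therefore, $(\theta,u)$ has the subprobability law
$$2^{-n}L_x(\theta)\,du\,\nu(d\theta).\tag{4.1}$$

Let $Z\subset\mathbb R^m$ be the set of $z$ with a marked midpoint. It is covered by finitely many hyperplanes and sets $\{(z_l+z_{l'})/2\in\Theta_0\}$, so it is Lebesgue null.

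*Case 1: $j=0$.* Here $z$ is a translate of $u$, and (4.1) becomes $2^{-n}L_x(\theta)\,\nu(d\theta)\,dz$.

*Case 2: $j=1$ and $\theta\notin\Theta_0$.* Here $\nu(d\theta)=g(\theta)\,d\theta$. If $\{l,l'\}$ is the pair, then $z_l=\theta+u_l$ and $z_{l'}=\theta-u_l$, while $z_i=\theta+u_i$ for the other indices. The map $(\theta,u)\mapsto z$ has determinant $\pm2$. With $c=(z_l+z_{l'})/2$, (4.1) becomes
$$2^{-n}\cdot\tfrac12L_x(c)g(c)\,\delta_c(d\theta)\,dz.$$

*Case 3: either $j\ge2$, or $j=1$ and $\theta\in\Theta_0$.* Here $\theta$ is a marked midpoint, so $z\in Z$. We show that almost surely no other midpoint is marked.

Condition on $\theta$. The vector $u$ has a density, and the $y_l$ are distinct signed coordinates of $u$. For $\{l,l'\}\notin\mathcal M$, the linear form $y_l+y_{l'}$ involves two different coordinates. It is therefore nonzero, and it determines its two summands. So almost surely $\theta+(y_l+y_{l'})/2$ lies outside $\Theta_0$ and differs from the midpoint of every other pair.

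Cases 1 and 2 give no mass to $Z$. Summing them over $\mathcal M$ shows that off $Z$ the joint law of $(\theta,z)$ is $2^{-n}\rho_x(d\theta)\,dz$. The marginal density $2^{-n}\rho_x(\mathbb R)$ is almost surely positive and finite there, and (i) follows. On $Z$ only Case 3 contributes, and (ii) follows. $\square$

**Proof of Corollary.** Let $\alpha_0$ be absolutely continuous. Then $0<T_1<\tau$ almost surely, and $\psi_t(1)=-\log(1-EG(t))$ is locally absolutely continuous on $[0,\tau)$. Let $\chi$ be its Stieltjes measure. By Jensen's inequality, for $\lambda\ge1$ and $t<t'<\tau$,
$$0\le\psi_{t'}(\lambda)-\psi_t(\lambda)\le\lambda\,\chi(t,t'].$$
Hence $\psi_t(\lambda)$ is also locally absolutely continuous in $t$.

Let $J_1,\dots,J_k$ be disjoint half-open intervals, in increasing order, with closures in $(0,\tau)$. Let $V_j$ and $\tilde V_j$ be the independent factors belonging to $J_j$ and to the gap before it. Then, in distribution,
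$$\prod_jG(J_j)^{e_j}=\prod_j\tilde V_j^{R_{j-1}}V_j^{R_j}(1-V_j)^{e_j}.\tag{4.2}$$
In particular,
$$M_{\mathbf e}\Big(\prod_j J_j\Big)\le E\prod_jG(J_j)^{e_j}\le\prod_jE(1-V_j)\le\prod_j\chi(J_j).$$
Every open subset of $\{0<t_1<\dots<t_k<\tau\}$ is a countable disjoint union of such boxes. By outer regularity, $M_{\mathbf e}\le\chi^{\otimes k}$. This proves A1.

To identify the density, take $J_j=(t_j-\eta/2,t_j+\eta/2]$, where the $t_j$ are points of differentiability of $\psi_\cdot(1),\dots,\psi_\cdot(n)$. The expectation of (4.2) is $M_{\mathbf e}(\prod J_j)$ plus contributions from partitions with more than $k$ blocks. By the bound just proved, those contributions are $O(\eta^{k+1})$. On the other hand,
$$EV_j^{R_j}(1-V_j)^{e_j}=\eta\sum_{i=0}^{e_j}(-1)^{i+1}\binom{e_j}{i}\dot\psi_{t_j}(R_j+i)+o(\eta),$$
and, with $t_0=0$,
$$E\tilde V_j^{R_{j-1}}\to\exp\{\psi_{t_{j-1}}(R_{j-1})-\psi_{t_j}(R_{j-1})\}.$$
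Since $\psi_0=0$ and $R_k=0$, it follows that $\eta^{-k}M_{\mathbf e}(\prod J_j)$ tends to (3.2). Lebesgue's differentiation theorem identifies this limit with the density.

For the last assertion, let $n=1$ and let $\nu$ be absolutely continuous. Then $X_1$ has a density, and there are no midpoints. A posterior of the form in Theorem 1 would make $(\theta,X_1)$ absolutely continuous in the plane. The law $\alpha_0$ of $X_1-\theta$ would then be absolutely continuous. $\square$

**Proof of Theorem 2.** The measure $\nu_x^\eta$ is proportional to $f^\eta(\theta)\,\nu(d\theta)$, where
$$f^\eta(\theta)=\sum_{(B_1,\dots,B_k)}\ \sum_{\sigma\in\{\pm1\}^n}\int_{W_k}h_{\mathbf e}(t)\prod_j\prod_{i\in B_j}1\{|\sigma_it_j-x_i+\theta|<\eta/2\}\,dt.\tag{4.3}$$
The first sum is over ordered partitions. A term with $k$ blocks is $O(\eta^k)$, uniformly in $\theta$.

Take $\eta$ smaller than every positive distance between points that are observations or midpoints. The windows $(c-\eta/2,c+\eta/2)$ about the midpoints are then disjoint. In a nonzero term, a block can contain $i,i'$ with $x_i\ne x_{i'}$ only if $\sigma_i=-\sigma_{i'}$ and $\theta$ lies in the window about $(x_i+x_{i'})/2$.

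Outside the windows, therefore, $k\ge m$ and $f^\eta=O(\eta^m)$ uniformly. If $\theta$ is neither an observation nor a midpoint, then for small $\eta$ exactly one term with $k=m$ survives, and $\eta^{-m}f^\eta(\theta)\to L_x(\theta)$. By dominated convergence, the part of $\eta^{-m}f^\eta\,d\nu$ outside the windows tends to $L_x\,d\nu$ in total variation.

Now let $c$ be a midpoint of multiplicity $r$, and write $\theta=c+\omega\eta/2$ with $|\omega|<1$. In a nonzero term, $|x_i-c|$ is constant on each block. Hence $k\ge m-r$. For small $\eta$, equality forces the blocks to be the level sets of $|x_i-c|$, in increasing order. For this partition, the length of the admissible range of $t_j$, summed over the signs in block $j$, is:

- $\eta$, for a block with a single value different from $c$;
- $\eta(1-|\omega|)$, for each of the $r$ blocks with two values;
- $\eta\{2^{b-1}(1-|\omega|)+|\omega|\}$, for the block with value $c$, if $b=b(c)\ge1$.

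In the last case, all $2^b$ sign patterns are allowed for $t_j<(1-|\omega|)\eta/2$, and just one is allowed on the adjoining interval of length $|\omega|\eta$.

On these ranges $h_{\mathbf e}(t)\to L_x(c)$ and $g(\theta)\to g(c)$, uniformly. Substituting $y=1-|\omega|$, we find that the window has mass
$$\eta^{m-r+1}\Big[L_x(c)g(c)\int_0^1y^r\{1+(2^{b-1}-1)^+y\}\,dy+o(1)\Big].$$
All the leading coefficients are positive and finite. Keeping the lowest power of $\eta$ gives (3.3) and (3.4).

Finally, by the proof of Theorem 1, the distinct observations have a density on $\{s\le1\}$. So almost surely on that event no observation is a midpoint, and every weight $w(c)$ is $\frac12$. On $\{s\ge2\}$ the maximal midpoint is almost surely unique. Thus $\nu_x$ agrees almost everywhere with the posterior of Theorem 1. $\square$

**Proof of Theorem 3.** Two lemmas are needed. The first says that a function on a set without large cubes has appreciable overlap with only a few of its translates. Its proof uses the box argument of Erdős (1964), in its familiar Cauchy–Schwarz form.

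**Lemma 1.** *Let $\ell$ be even, and suppose that $A$ contains no Hilbert cube of dimension $\ell$. Let $q\ge0$ vanish off $A$, with $\sum q_a^2=1$, and put $\varphi(u)=\sum_aq_aq_{a+u}$. Then, with $\kappa=\ell2^\ell+1$,*
$$\sup_{u\ne0}\varphi(u)\le\cos\frac{\pi}{\ell+1},\qquad\sum_u\varphi(u)^\kappa\le\kappa\ell.$$

**Proof of Lemma 1.** A progression of $\ell+1$ terms is a cube of dimension $\ell$. So for $u\ne0$, the set $A$ splits into maximal progressions of difference $u$, each with at most $\ell$ terms. The adjacency matrix of a path with $i$ vertices has norm $2\cos(\pi/(i+1))$. This gives the first bound.

For the second, fix $0<y\le1$. The function $\varphi$ is even. Let $D$ be a finite, nonempty, symmetric subset of $\{\varphi\ge y\}$, and let $U_1,\dots,U_\ell$ be i.i.d. uniform on $D$. The operator $Kf(a)=Ef(a+U_1)$ is a self-adjoint contraction on square summable functions, and $\langle q,Kq\rangle\ge y$. By the spectral theorem and Jensen's inequality,
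$$y^\ell\le\langle q,K^\ell q\rangle=\sum_{a,a'\in A}q_aq_{a'}P\Big\{\sum_i U_i=a'-a\Big\}\le\sum_aq_a^2\,P\Big\{a+\sum_i U_i\in A\Big\}.$$
The last step uses $2q_aq_{a'}\le q_a^2+q_{a'}^2$ and the symmetry of $D$.

Let $U_i^0,U_i^1$, $1\le i\le\ell$, be i.i.d. uniform on $D$. Applying the Cauchy–Schwarz inequality once in each variable gives
$$P\Big\{a+\sum_iU_i\in A\Big\}^{2^\ell}\le P\Big\{a+\sum_iU_i^{\omega_i}\in A\text{ for all }\omega\in\{0,1\}^\ell\Big\}.$$
The event on the right exhibits a cube of dimension $\ell$ in $A$, unless $U_i^0=U_i^1$ for some $i$. Its probability is thus at most $\ell/|D|$.

Combining the two displays, $|D|\le\ell y^{-\ell2^\ell}$. The same bound then holds for the whole level set. Since $\varphi\le1$,
$$\sum_u\varphi(u)^\kappa=\int_0^1\kappa y^{\kappa-1}\#\{\varphi\ge y\}\,dy\le\kappa\ell.\qquad\square$$

**Lemma 2.** *A Hilbert cube of dimension $6^d$ contains a proper one of dimension $d$.*

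**Proof of Lemma 2.** If some generator $a$ occurs at least $2^d$ times, use $a,2a,\dots,2^{d-1}a$. Otherwise there are at least $3^d$ distinct generators. Choose $d$ of them in turn, each time avoiding the at most $3^{d-1}$ combinations of the earlier choices with coefficients $0,\pm1$. $\square$

*Part (a).* Increasing $\ell$ by one if necessary, assume it is even. All constants below depend only on $\ell$. We use the Poisson sampling of Section 3. The function
$$\Lambda(t)=\frac12\sum_aq_a(t)^2$$
is finite and continuous. It increases from $0$ to $\infty$, because $H$ has infinitely many atoms. Define $t_j$ by $\Lambda(t_j)=j$.

Pairs with a given midpoint are disjoint. Hence $r(t,c)$ is a sum of independent indicators, with mean
$$\bar r(t,c)=\frac12\sum_{a\ne c}q_a(t)q_{2c-a}(t).$$
Since $q_{-a}=q_a$,
$$\Lambda(t)-\tfrac12\le\bar r(t,0)\le\Lambda(t),\qquad\bar r(t,c)\le\Lambda(t)\varphi_t(2c),\tag{4.4}$$
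where $\varphi_t$ is the function of Lemma 1 for $q(t)/\sqrt{2\Lambda(t)}$.

Fix $\cos(\pi/(\ell+1))<\beta_1<\beta_2<1$, and put $v=\beta_1j$ and $u=\beta_2j$. For large $j$, we have $u\ge2$ and $u-\kappa\ge v$. By Lemma 1 and (4.4), we also have $\bar r:=\bar r(t_{j+1},c)\le v$ for every $c\ne0$. The function $y^{u-\kappa}e^{-y}$ increases on $[0,v]$. Chernoff's bound therefore gives, for $c\neq0$,
$$P\{r(t_{j+1},c)\ge u\}\le e^{-\bar r}\Big(\frac{e\bar r}u\Big)^u\le\Big(\frac{\bar r}v\Big)^\kappa e^{-v}\Big(\frac{ev}u\Big)^u=\Big(\frac{\bar r}v\Big)^\kappa e^{-\gamma_1j},$$
where $\gamma_1=\beta_2\log(\beta_2/\beta_1)-\beta_2+\beta_1>0$.

By the second bound of Lemma 1, the factors $(\bar r/v)^\kappa$ sum over $c$ to at most $(2/\beta_1)^\kappa\kappa\ell$. By (4.4) and the lower-tail Chernoff bound, there is also $\gamma_2>0$ with $P\{r(t_j,0)\le u\}\le e^{-\gamma_2j}$ for large $j$.

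Multiplicities do not decrease with time. So, outside an event of probability at most $C_1e^{-\gamma_3j}$,
$$r(t,0)>u>r(t,c)\qquad\text{for all }c\ne0\text{ and all }t\in[t_j,t_{j+1}].$$
By (3.5) there is then no failure in this interval. Summing over $j$, and enlarging the constant to cover small $j$, we obtain
$$P\{\text{there is a failure at some time}\ \ge t\}\le C_2e^{-\gamma_3\Lambda(t)}.\tag{4.5}$$

It remains to return to fixed sample sizes. If $\Pi(n/2)\le n$, every sample size $n'\ge n$ occurs at some time $\ge n/2$. Moreover $P\{\Pi(n/2)>n\}\le e^{-n/6}$. Put $\lambda_n=\sum_a\min(1,np_a)^2$, so that $\lambda_n\le n$. The inequality $1-e^{-y/2}\ge\min(1,y)/3$ gives $\Lambda(n/2)\ge\lambda_n/18$. Thus (4.5) implies (3.6). Since $\lambda_n\to\infty$, exact recovery holds.

*Part (b).* Let $C_1\subset C_2\subset\cdots$ be nonempty finite sets with union $(A+A)/2$. Let $\mathcal U_j$ be the set of $H\in\mathcal H(A)$ such that, for some $n$,
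$$P_H\Big\{\max_cr_n(c)>j+\max_{c\in C_j}r_n(c)\Big\}>1-2^{-j}.\tag{4.6}$$
For fixed $n$ the left side is continuous in $H$, so $\mathcal U_j$ is open. We show that it is dense.

Finitely supported laws are dense in $\mathcal H(A)$. Fix one, $H_0$, with support $S_0$, and fix $0<\zeta<1$. By Lemma 2, for every $d$ there is a proper cube $Q\subset A$ of dimension $d$. Let $B=Q\cup(-Q)$ and
$$H_d=(1-\zeta)H_0+\zeta\,\mathrm{Unif}(B).$$
It suffices to show that $H_d\in\mathcal U_j$ for large $d$.

Under Poisson sampling, let $S'$ be the set of values produced by the second component by time $t$. Choose $t$ so that each point of $B$ lies in $S'$ with probability $2^{-d/2}$; these events are independent. Let $r'(c)$ be the multiplicity of $c$ in $S'$. Then
$$r'(c)\le r(t,c)\le r'(c)+|S_0|,\qquad Er'(c)\le2^{-d}|B|/2\le1.$$
Hence $\max_{c\in C_j}r(t,c)$ is bounded in probability as $d\to\infty$.

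We claim that $\max_cr'(c)\to\infty$ in probability. Identify $Q$ with $\{0,1\}^d$, and fix an integer $K$. For $i\le K$, let $\Gamma_i$ be the matching on the face $\{\omega_i=0\}$ that joins each vertex to the opposite vertex of that face. It has $2^{d-2}$ edges, all with the same midpoint in $\mathbb R$. The matchings have no edge in common, and their union has degree at most $K$. Let $Y_i$ count the edges of $\Gamma_i$ with both ends in $S'$. Then $\max_cr'(c)\ge\max_iY_i$.

A mixed factorial moment of $(Y_1,\dots,Y_K)$ of total order $k$ is a sum over $k$-tuples of distinct edges from prescribed matchings. A tuple covering $l$ vertices contributes $2^{-dl/2}$.

- Tuples with $k'<k$ connected components number $O(2^{dk'})$ and cover at least $2k'+1$ vertices. Together they contribute $O(2^{-d/2})$.
- The remaining $(1+o(1))2^{(d-2)k}$ tuples consist of disjoint edges. Together they contribute $4^{-k}+o(1)$.

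By the method of moments, $Y_1,\dots,Y_K$ converge jointly to independent Poisson variables of mean $\frac14$. Since $K$ is arbitrary, the claim follows.

Thus the event in (4.6), at the random sample size $\Pi(t)$, has probability tending to one. Since $\Pi(t)$ is independent of the observations, for large $d$ some nonrandom $n$ satisfies (4.6). This proves that $\mathcal U_j$ is dense.

The sets $\{H:H\{a\}>0\}$, $a\in A$, are also open and dense. By Baire's theorem, the intersection of all these sets and all the $\mathcal U_j$ is a dense $G_\delta$. For $H$ in it, choose $n_j$ satisfying (4.6); necessarily $n_j>j$. By the Borel–Cantelli lemma and (3.5), almost surely $\nu_{n_j}$ is concentrated on $\frac12(A+A)\setminus C_j$ for all large $j$. These sets eventually miss any given finite set. If $A\subset\mathbb Z$, they eventually miss any given bounded set. $\square$
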